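# Offline Reinforcement Learning against an Opponent: The Limits of Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process (MDP), offline reinforcement learning (RL) is sample-efficient as soon as two fixed functions, a value function and a density ratio, are realizable and the data cover a good policy (Zhan et al., 2022). For zero-sum games and robust MDPs, guarantees with general function classes still rest on Bellman completeness or on similarly strong conditions. Would a better choice of realizable functions remove these conditions?

We prove that it would not. Our lower bound holds for every function of state and action that is determined by the game and the data distribution without reference to the names of the states. It holds for any number of such functions at once, given with unlimited precision. Even with two candidate hypotheses and all-policy concentrability $C=O(H^2)$, a turn-based game of horizon $H$ can require $2^{\Omega(H)}$ transitions. With complete episodes and $H^4\le C\le2^H$, it can require $2^{\Omega(\sqrt{H\log C})}$ episodes. Both exponents are attained under realizability of $Q^*$ alone, so no additional function improves them. The lower bounds extend to single-agent robust MDPs.

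We also locate the source of the difficulty. If play consists of $K$ phases, each controlled by one player, then two realizable functions give sample complexity $(CH)^{O(K)}$, and no choice of functions gives less than $2^{\Omega(K)}$.

## 1 Introduction

Supervised learning needs only *realizability*: the function of interest belongs to the hypothesis class. Classical analyses of offline RL need *Bellman completeness*: the class contains the backup of each of its members. Completeness constrains the wrong hypotheses as well as the right one, and enlarging the class can destroy it. Replacing it by realizability has therefore been a central goal of offline RL theory.

For MDPs this goal has been reached, by choosing the right functions. Realizable values are not enough (Foster et al., 2022), but a realizable value function together with a realizable density ratio is (Zhan et al., 2022). Several other sufficient pairs have since been found. This history shows the weakness of a lower bound against one particular assumption, since the next auxiliary function may bypass it.

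Many offline problems involve an opponent. It may be a second player, or it may be nature choosing the worst transitions from an uncertainty set. For these problems the available choices are:

- **(Completeness-type conditions)** These give polynomial sample complexity in games (Zhang et al., 2023) and in robust MDPs (Panaganti et al., 2022).
- **(Model realizability)** This also suffices (Blanchet et al., 2023), but it asks for the entire transition kernel.

The question that motivated Zhan et al. (2022) thus returns in a more general form:

> ***Is there any collection of fixed functions whose realizability makes offline RL sample-efficient against an opponent?***

We show that the answer is no for all functions of state and action that are invariant under renaming the states (Definition 1). Examples include equilibrium values, density ratios, Lagrange multipliers and all their regularized versions. The functions may depend on the data distribution. Table 1 summarizes the results.

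1. Section 4.1 gives the main lower bound, which is exponential in the number of times control passes between the players.
2. Section 4.2 extends the lower bound to data consisting of complete episodes.
3. Section 4.3 transfers both bounds to robust MDPs with a constant uncertainty radius.
4. Section 4.4 gives upper bounds. They match both horizon exponents up to constants, and the exponent in the number of phases up to a logarithm.

**Table 1.** Sample complexity at constant accuracy, omitting the logarithm of the class size. $H$ is the horizon, $K$ the number of phases and $C$ the concentrability coefficient.

| Problem | Data | Realizable functions | Samples |
|---|---|---|---|
| MDP | transitions | regularized value and density ratio | polynomial (Zhan et al., 2022) |
| Game | transitions | $Q^*$ and one density ratio | $(CH)^{O(K)}$ (Theorem 4) |
| Game | transitions | **any** | $2^{\Omega(K)}$ (Theorem 1) |
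| Game | transitions | **any** that include $Q^*$ | $2^{\Theta(H)}$ (Corollary 1) |
| Game | episodes | **any** that include $Q^*$ | $2^{\Theta(\sqrt{H\log C})}$ (Corollary 1) |
| Robust MDP | either | **any** | the same lower bounds (Theorem 3) |

### 1.1 Related works

**Learning from realizability.** Xie and Jiang (2021) use $Q^*$ alone, under a coverage condition stronger than concentrability. Following Zhan et al. (2022), pairs of primal and dual functions were used by Chen and Jiang (2022), Ozdaglar et al. (2023), Uehara et al. (2023) and Liu et al. (2026). Van der Laan and Kallus (2026) evaluate a policy from a realizable density ratio alone. All of this work concerns one player.

**Lower bounds.** Foster et al. (2022) rule out value realizability under concentrability. Jia et al. (2024) explain such hardness by state aggregation and extend it to policy evaluation from episodes. Liu et al. (2026) give a lower bound for $Q^*$ under partial coverage. These results concern value functions, and no lower bound for MDPs can cover all auxiliary functions, because of Zhan et al. (2022). We borrow from this line the hiding of structure behind random state names. We also follow Jia et al. (2024) in lengthening the horizon so that episodes reveal little more than transitions.

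**Games and robust MDPs.** Cui and Du (2022) identified unilateral coverage as the data condition needed in tabular zero-sum games. Guarantees for general value classes assume completeness (Zhang et al., 2023; Chen et al., 2026). Our hard instances cover all policy pairs, so they satisfy unilateral coverage as well. To our knowledge, no earlier lower bound in either setting allows arbitrary auxiliary functions.

## 2 Preliminaries

**Turn-based zero-sum games.** A game has finite layers of states $\mathcal S_1,\dots,\mathcal S_H$, a finite action set, an initial distribution, transition kernels $P_h$ and rewards $r_h(s,a)\in[-1,1]$. Each layer belongs to one of two players, Max or Min, and the learner knows which. A *phase* is a maximal run of consecutive layers with the same owner. An MDP is a game with one phase.

For $f=(f_h)_{h\le H}$, let $V^f_h(s)$ be $\max_af_h(s,a)$ on Max's layers and $\min_af_h(s,a)$ on Min's, with $V^f_{H+1}=0$. Let $\pi_f(s)$ be the first action, in a fixed order, that attains this value. The equilibrium values satisfy $Q^*_h=r_h+P_hV^*_{h+1}$, where $V^*=V^{Q^*}$. We write $\pi^*=\pi_{Q^*}$.

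Let $J(\pi,\nu)$ be the expected total reward when Max follows $\pi$ and Min follows $\nu$. The learner outputs a policy $\hat\pi$ for Max, which may be randomized and history-dependent. Its error is
$$\mathrm{Gap}(\hat\pi)=\mathbb E[V^*_1(s_1)]-\min_\nu J(\hat\pi,\nu).$$

**Offline data.** A Markov behavior policy $\pi_D$ acts for both players, and $d^D_h$ is its state-action distribution at layer $h$. *Transition data* consist of $n$ tuples $(s,a,r,s')$ for each layer, all independent, with $(s,a)\sim d^D_h$. *Episode data* consist of $n$ independent episodes of $\pi_D$.

**Assumption 1 (All-policy concentrability).** For every joint policy $\pi$ of the two players and every $h$, we have $d^\pi_h\le C\,d^D_h$.

**Realizability assumptions.** A *renaming* is a bijection $\rho$ from each layer to a new set of states. It carries a game $M$ and a behavior policy $\pi_D$ to isomorphic copies $\rho M$ and $\rho\pi_D$.

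**Definition 1 (Target).** A target is a rule $F$ that assigns to each pair $(M,\pi_D)$ a function $F[M,\pi_D]$ of state and action, with values in an arbitrary set, such that for every renaming $\rho$,
$$F[\rho M,\rho\pi_D](\rho s,a)=F[M,\pi_D](s,a).$$

**Assumption 2 (Realizability of $F$).** The learner is given a finite class $\mathcal F$ that contains $F[M,\pi_D]$.

The functions $Q^*$ and $d^{\pi^*}/d^D$ are targets. So are the functions $v^*_\alpha$ and $w^*_\alpha$ of Zhan et al. (2022), soft values, and the coverage envelope $\max_\pi d^\pi/d^D$. More generally, the unique solution of any optimization problem stated in terms of the game and the data distribution is a target.

Any family of targets, even an infinite one, is again a single target. The most informative target assigns to each state a complete description, up to renaming, of the game with that state marked.

## 3 Construction: a game of matching bits

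Fix integers $T\ge1$, $d\ge1$ and $L\ge0$ with $2^d\ge8T$, and put
$$k=2^d,\qquad \eta=\frac1{4T},\qquad R=\frac{\eta k}2=\frac k{8T}\ge1 .$$
The actions are $0$ and $1$, and $\pi_D$ is uniform.

**The game.** A state is a pair $(z,\omega)$ consisting of a *position* $z$ and a *copy* $\omega$ from a finite set $\Omega$. A position is $(p,b)$ or $(p,b_0,b_1)$, where the *address* $p$ is a binary string and $b,b_0,b_1$ are bits. The bit $b=1$ means that Max is winning. The copy changes only where stated, and rewards not mentioned are zero. The layers are as follows.

- **Opening.** The state is uniform over all $((\varnothing,b),\omega)$. Max's action $a$ leads to position $(\varnothing,b\oplus a)$.
- **Stages $t=1,\dots,T$.** Each stage has three parts.
  1. *Gates.* The following three layers are repeated $d$ times.
     - Chance moves from $(p,b)$ to one of the two positions $(p,b_0,b_1)$ with $b_0\oplus b_1=b\oplus1$, uniformly.
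     - Max's action $a$ leads from $(p,b_0,b_1)$ to $(p,b_0\oplus a,b_1\oplus a)$.
     - Min's action $a$ leads from $(p,b_0,b_1)$ to $(pa,b_a)$, where $pa$ is $p$ with $a$ appended.
  2. *Waiting.* There are $L$ layers on positions $(p,b)$ with $|p|=d$. Max's action $0$ keeps the position and the copy. Action $1$, called *redraw*, has reward $-1$ and leads to a uniformly random state of the next layer.
  3. *Noise.* With probability $1-\eta$, the position $(p,b)$ moves to $(\varnothing,b)$. With probability $\eta$, it moves to $(\varnothing,b\oplus1)$ and the copy is resampled uniformly.
- **Final layer.** Position $(\varnothing,b)$ has reward $b$.

Layers on which the action has no effect are assigned to Max. Call this game $M_0$. Its horizon is
$$H_0=2+T(3d+L+1).$$
In a gate, Max can make both bits equal to $1$ exactly when they agree. This is the usual claim-and-challenge game for a parity, as in Karchmer and Wigderson (1990).

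**Masks.** The game treats all copies alike. To define a false labeling of its states, we attach to each copy mask bits $m_t(p)$, for $t\le T$ and $|p|\le d$, and one bit $m_{T+1}(\varnothing)$.

We specify their law under a uniform copy, working backward in $t$. Write $q_t=\Pr(m_t(\varnothing)=1)$ and $\lambda=\eta/(1-\eta)$.

- Set $q_{T+1}=R^{-T}/4$.
- Given all later masks, the $k$ *leaf* bits $m_t(p)$ with $|p|=d$ are independent. Each is set to $m_{t+1}(\varnothing)$ with probability $1-\lambda$, and is otherwise drawn afresh from $\mathrm{Bernoulli}(q_{t+1})$.
- For $|p|<d$, set $m_t(p)=m_t(p0)\oplus m_t(p1)$.

All these probabilities are rational, so the law can be realized on arbitrarily large finite sets $\Omega$.

The *masked position* $z^\omega$ in stage $t$ is
$$(p,b)^\omega=(p,\,b\oplus m_t(p)),\qquad (p,b_0,b_1)^\omega=(p,\,b_0\oplus m_t(p0),\,b_1\oplus m_t(p1)).$$
The opening layer uses $m_1(\varnothing)$ and the final layer uses $m_{T+1}(\varnothing)$. For each copy, masking is an involution.

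**Two worlds.** For positions $z,y$ of layer $h$, let
$$\Omega_h(z,y)=\{\omega:z^\omega=y\}=\Omega_h(y,z).$$
The learner sees the state space
$$\mathcal S_h=\{(z,y,u):1\le u\le|\Omega_h(z,y)|\}.$$
A *naming* consists of a bijection $N_{h,z,y}:\Omega_h(z,y)\to\{1,\dots,|\Omega_h(z,y)|\}$ for each $(h,z,y)$. Each naming gives two renamings of $M_0$:
$$\text{world 1: }(z,\omega)\mapsto\big(z,\,z^\omega,\,N_{h,z,z^\omega}(\omega)\big),\qquad
\text{world 2: }(z,\omega)\mapsto\big(z^\omega,\,z,\,N_{h,z^\omega,z}(\omega)\big).$$
Every state thus displays two positions, and in world $i$ the $i$-th is the true one. The hard family $\mathcal M(T,d,L)$ consists of both worlds under all namings.

## 4 Main results

We say that a learner *fails* on an instance if $\Pr(\mathrm{Gap}(\hat\pi)>1/50)>1/20$. The learner may know the hard family and use unlimited computation. Throughout, $K_0$ is a sufficiently large universal constant.

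### 4.1 No target suffices

**Theorem 1 (Lower bound for every target).** Let $H\ge K\ge K_0$, and let $F$ be any target. There are a family of two-action games of horizon $H$ on a common state space, and a class $\mathcal F$ with $|\mathcal F|\le2$, such that under uniform $\pi_D$:

1. every game has at most $K$ phases, and every $d^D_h$ is uniform;
2. every game satisfies Assumption 1 with $C=1024K^2$, and Assumption 2;
3. every learner that uses $n\le2^{K/12}/10$ transitions per layer fails on some game of the family.

Taking $K=H$ gives the lower bound $2^{\Omega(H)}$. The games do not depend on $F$; only the class does. The proof is in Section 5.

**Remark 1 (Choosing between two complete classes).** In world $i$, the class of all functions of the action and the $i$-th displayed position is closed under the Bellman operator. So the task remains hard for a learner who is given two small tabular classes and is told that one of them is Bellman complete.

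### 4.2 Learning from complete episodes

**Theorem 2 (Lower bound for episodes).** Let $H\ge K_0$ and $H^4\le C\le2^H$, and let $F$ be any target. There are a family of two-action games of horizon $H$, and a class with $|\mathcal F|\le2$, that satisfy Assumptions 1 and 2 under uniform $\pi_D$ and have the following property. Every learner that uses
$$n\le\tfrac1{10}\,2^{\sqrt{H\log_2C}/90}$$
episodes fails on some game of the family.

### 4.3 Robust MDPs

Now let there be one player. The data come from a nominal kernel $P$. At deployment, nature may replace each $P_h(\cdot\mid s,a)$ by any distribution
$$\widetilde P_h(\cdot\mid s,a)\le2P_h(\cdot\mid s,a).$$
This is a rectangular robust MDP (Iyengar, 2005; Nilim and El Ghaoui, 2005). Equivalently, each backup takes the conditional value at risk at level $1/2$.

Here $\mathrm{Gap}(\hat\pi)$ is the best worst-case return minus the worst-case return of $\hat\pi$. We require Assumption 1 for all policies *and all kernels available to nature*.

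**Theorem 3 (Lower bounds for robust MDPs).** Theorem 1, without the statement about phases, and Theorem 2 hold for robust MDPs with the same constants.

### 4.4 What realizability does achieve

Our first upper bound extends the approach of Zhan et al. (2022) to games with few phases. For a layer $h$ in a phase that starts at layer $h_0$, define
$$w^*_h(s,a)=\sum_{j=h_0}^{h}\frac{d^{(j)}_h(s,a)}{d^D_h(s,a)},$$
where $d^{(j)}$ is the occupancy of the policy that follows $\pi_D$ before layer $j$ and $\pi^*$ from layer $j$ on. Where $d^D_h(s,a)=0$, set $w^*_h(s,a)=\mathbf 1\{a=\pi^*(s)\}$. The pair $(Q^*,w^*)$ is a target.

**Theorem 4 (Two functions suffice for few phases).** Suppose that a game has $K$ phases, Assumption 1 holds, and $(Q^*,w^*)\in\mathcal F$. There is a learner that uses transition data, does not know $\pi_D$, and with probability at least $1-\delta$ achieves
$$\mathrm{Gap}(\hat\pi)\le108\,(CH)^{K+5}\sqrt{\frac{2\log(6H|\mathcal F|^3/\delta)}n}.$$

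Thus any bounded number of phases allows polynomial sample complexity. Theorem 1 rules it out for every target once $K$ grows faster than $\log H$.

Our second upper bound uses no auxiliary function.

**Theorem 5 (Learning from $Q^*$ alone).** Suppose that Assumption 1 holds, $Q^*\in\mathcal F$, and $\pi_D\ge1/B$ is known. For each integer $1\le\ell\le H$, there is a learner that uses episode data and with probability at least $1-\delta$ achieves
$$\mathrm{Gap}(\hat\pi)\le24\,CH^3B^{\ell-1}\min(C,B^\ell)^{H/\ell}\sqrt{\frac{2\log(2H^2|\mathcal F|^3/\delta)}n}.$$
For $\ell=1$, transition data suffice.

Both theorems are proved in Appendix D.

**Corollary 1 (No target improves on $Q^*$).** Let $F$ be any target that has $Q^*$ as a component. Consider two-action games with uniform $\pi_D$, $|\mathcal F|\le2$, $H\ge K_0$ and $H^4\le C\le2^H$. The least $n$ for which some learner fails on no such instance is
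$$2^{\Theta(H)}\ \text{ for transition data},\qquad 2^{\Theta(\sqrt{H\log C})}\ \text{ for episode data}.$$
The implied constants do not depend on $F$.

*Proof.* The lower bounds are Theorem 1 with $K=H$ and Theorem 2. For the upper bounds, apply Theorem 5 with $B=2$, taking $\ell=1$ and $\ell=\lceil\sqrt{H\log_2C}\rceil$ respectively. The factor $CH^3$ is absorbed because $H^3\le C\le2^{\sqrt{H\log_2C}}\le 2^H$. ∎

## 5 Analysis of the lower bounds (Theorems 1 and 2)

### 5.1 Intuition: symmetry of the copies

The first step treats all targets at once. It extends the familiar fact that value functions are invariant under the symmetries of an MDP (Ravindran and Barto, 2002).

**Lemma 1 (Every target is realized by two functions).** For every target $F$, there is a class of at most two functions that satisfies Assumption 2 on all of $\mathcal M(T,d,L)$.

*Proof.* Applying one permutation of $\Omega$ in all layers is a renaming that maps $(M_0,\pi_D)$ to itself. By Definition 1, $F[M_0,\pi_D]((z,\omega),a)$ therefore does not depend on $\omega$. Call it $\varphi_h(z,a)$. By Definition 1 again, in world $i$ and under any naming, the target is the function $((z_1,z_2,u),a)\mapsto\varphi_h(z_i,a)$. ∎

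It remains to show that the learner cannot tell which displayed position is the true one.

Inside the gates and waiting layers, masked positions obey the rules exactly. They break the rules only at a noise layer, when a leaf mask differs from the next stage's mask in the same copy. The masked bit then flips although no noise has occurred. True noise creates the mirror image of this event: the true bit flips and the copy changes, which can change the mask and leave the masked bit as it was. The value of $\lambda$ makes these two events equally likely.

A mask is resampled at only about an $\eta$ fraction of the leaves. But the gates compute a parity of all $k$ leaves, and a parity is sensitive to each of them. Going backward, every stage multiplies the probability of disagreement by about $\eta k$, while shrinking the difference in value only by the factor $1-2\eta$.

### 5.2 Preparation: values, coverage and growth of the masks

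The next three lemmas are proved in Appendix B.

**Lemma 2 (Value of the opening move).** If $\hat\pi$ plays $a=b$ at the opening position $(\varnothing,b)$ with overall probability $x$, then $\mathrm{Gap}(\hat\pi)\ge x/2$.

**Lemma 3 (Coverage).** In $M_0$, each $d^D_h$ is uniform, and Assumption 1 holds with $C=8k(1+TL)$.

**Lemma 4 (Growth of the masks).** We have $q_1\ge1/4$.

### 5.3 Proof of Theorems 1 and 2

**Exchanging true and masked positions.** Start from a uniformly random state of some layer, and play a fixed sequence of actions containing no redraw. Call the result a *piece* if it contains at most one noise step, and every step before that noise step is a waiting step. A single state also counts as a piece.

**Lemma 5 (Exchangeability).** Let $Z$ and $Y$ be the sequences of true and masked positions along a piece. Then $(Z,Y)$ and $(Y,Z)$ have the same law.

*Proof.* Suppose first that there is no noise step. The copy is then constant. Independently of it, $Z$ is uniform over the position sequences that the rules allow for the given actions.

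For a fixed copy, masking preserves each rule. At a chance step of a gate this is the identity $m_t(p)=m_t(p0)\oplus m_t(p1)$, and at the other steps it is immediate. So masking is an involution of the set of allowed sequences. It preserves the uniform law, which proves the claim.

Now suppose that there is a noise step, in stage $t$. Before it, the position is a constant $(p,b)$ with $b$ uniform. Condition on $p$, and define:

- $u$, the mask $m_t(p)$ of the copy before the step;
- $e$, the indicator that the true bit flips;
- $X$, the list of all masks with index greater than $t$ of the copy after the step;
- $u'$, the entry $m_{t+1}(\varnothing)$ of $X$.

The bit $b$ is independent of $(u,e,X)$. Let $q(\cdot)$ be the law $\mathrm{Bernoulli}(q_{t+1})$, which is the marginal law of each leaf mask. Let $\xi(\cdot)$ be the law of the later masks of a uniform copy.

If $e=1$ the new copy is independent of the old one, and if $e=0$ it is the same copy. Since $(1-\eta)\lambda=\eta$,
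$$\Pr(u,\,e=1,\,X)=\eta\,q(u)\,\xi(X),$$
$$\Pr(u,\,e=0,\,X)=(1-\eta)\big[(1-\lambda)\mathbf 1\{u=u'\}+\lambda q(u)\big]\xi(X)=\big[(1-2\eta)\mathbf 1\{u=u'\}+\eta\,q(u)\big]\xi(X).$$
Hence, given $(u,X)$, the bit $e$ is fair whenever $u\ne u'$.

Masking replaces $(b,e)$ by $(b\oplus u,\ e\oplus u\oplus u')$, so it preserves the conditional law of $(b,e)$. After the noise step, the positions are uniform over the allowed continuations from $(\varnothing,b\oplus e)$. As in the first case, masking maps these bijectively onto the allowed continuations from $(\varnothing,b\oplus e\oplus u')$.

Given $(p,u,X)$, the map $Z\mapsto Y$ is therefore an involution that preserves the law of $Z$. ∎

**Comparing the two worlds.** Draw the naming uniformly at random. Let $\mathbb Q_i$ be the resulting joint law, in world $i$, of the data and one independent *test state* from the initial distribution.

**Lemma 6 (Indistinguishability).** For transition data,
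$$\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\le n\,q_{T+1}+\frac{2H_0(2n+1)^2}{|\Omega|}.$$
For episode data, the same bound holds with the additional term $nT2^{-L}$.

*Proof.* First erase the third coordinate of every observed state. Under uniform play the actions are independent coins, so conditioning on them amounts to playing a fixed action sequence.

A single transition is either one piece or, if it is a redraw, two independent one-state pieces. The test state is also a piece.

Call an episode *good* if it has a redraw in every stage. This event depends only on the actions, and its complement has probability at most $T2^{-L}$. Given its actions, cut a good episode at its redraws. The parts are independent, and each starts from a uniform state.

A part containing the noise step of stage $t$ starts after a redraw in that stage. It ends at the first redraw of stage $t+1$, or at the end of the episode if $t=T$. So every part is a piece.

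By Lemma 5, the displayed positions and the actions have the same law in the two worlds, for transitions, for good episodes and for the test state.

Rewards before the final layer depend only on the layer and the action. In world 1, the final reward is the bit of the first displayed position. In world 2 this is also true unless the final mask is $1$, which has probability $q_{T+1}$ because the copy is uniform. The erased records are therefore within total variation distance $nq_{T+1}$, plus $nT2^{-L}$ for episodes.

Now restore the third coordinates. Each layer is observed at most $2n+1$ times, and these states are independent and uniform. So some state is observed twice with probability at most $H_0(2n+1)^2/|\Omega|$.

Condition on the underlying states, and suppose that none repeats. Then the third coordinates within each group $(h,z,y)$ are uniformly random distinct elements of $\{1,\dots,|\Omega_h(z,y)|\}$, independently across groups. This conditional law depends only on the erased record and is the same in both worlds. Adding the repeat probability once for each world proves the lemma. ∎

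**From indistinguishability to failure.**

**Proposition 1.** For sufficiently large $\Omega$, every learner fails on some member of $\mathcal M(T,d,L)$ if it uses

- $n\le R^T/10$ transitions per layer, or
- $n\le\min\{R^T/10,\ 2^L/(100T)\}$ episodes.

*Proof.* Choose $\Omega$ so that the term involving $|\Omega|$ in Lemma 6 is at most $1/100$ for all $n\le R^T/10$. Then
$$\mathrm{TV}(\mathbb Q_1,\mathbb Q_2)\le\tfrac1{40}+\tfrac1{100}+\tfrac1{100}<\tfrac1{20}.$$
Let $\hat a$ be the learned policy's action at the test state, and let $b^{(1)},b^{(2)}$ be the two bits displayed there. In world $i$, the action is wrong when $\hat a=b^{(i)}$. By Lemma 4,
$$\mathbb Q_1(\hat a=b^{(1)})+\mathbb Q_2(\hat a=b^{(2)})\ge\mathbb Q_1(b^{(1)}\ne b^{(2)})-\tfrac1{20}\ge\tfrac15 .$$
So for some world and some naming, the probability $x\in[0,1]$ of a wrong opening move, given the learner's output, has $\mathbb E[x]\ge1/10$. Then $\Pr(x>1/25)\ge1/10-1/25>1/20$. Lemma 2 finishes the proof. ∎

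**Choosing the parameters.** In both cases we reach horizon $H$ by appending single-state layers with zero reward, owned by Max. Assumption 2 follows from Lemma 1.

For Theorem 1, take
$$L=0,\qquad d=\lceil2\log_2(8K)\rceil,\qquad T=\lfloor K/(5d)\rfloor .$$
Then $H_0\le2+4K/5\le K$, which also bounds the number of phases. Lemma 3 gives concentrability at most $8k\le1024K^2$. Since $8T\le\sqrt k$, we have $R\ge2^{d/2}$. For large $K$ we have $dT\ge K/5-d\ge K/6$, so $R^T\ge2^{K/12}$. Proposition 1 now applies.

For Theorem 2, take
$$d=\min\big\{\lfloor\tfrac23\log_2C\rfloor,\ \lfloor H/100\rfloor\big\},\qquad T=\big\lfloor\tfrac12\sqrt{H/d}\big\rfloor,\qquad L=dT .$$
For large $H$, the following hold.

- We have $T\ge5$, so $3d+1\le dT$ and $H_0\le2+2dT^2\le H$.
- Concentrability is at most $8kH\le8C^{2/3}C^{1/4}\le C$.
- We have $k\ge(8H)^2$, so $R^T\ge2^{dT/2}$. Also $2^L/(100T)\ge2^{dT/2}/10$.
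- We have $T\ge\frac13\sqrt{H/d}$ and $d\ge\frac1{200}\log_2C$, so $dT/2\ge\frac1{90}\sqrt{H\log_2C}$.

Proposition 1 gives Theorem 2. ∎

## A Discussion

### A.1 Comparison with PRO-RL (Zhan et al., 2022)

With one player, the difference $V^f-V^g$ between two candidates propagates along $\pi_f$. This policy belongs to a single candidate, so that candidate can supply its density ratio. With two players, the difference propagates along the policy in which Max follows $f$ and Min follows $g$. The density ratio of this policy depends on both candidates. Theorem 1 shows that no target attached to one candidate can take its place.

The separation does not come from using a finite horizon. In Theorem 1 with $K=H$, append an absorbing state with zero reward and set $\gamma=1-1/H$. The only reward lies in $\{0,1\}$ and arrives at a fixed layer, so discounting multiplies all returns by the same factor, which is at least $1/e$. Samples from the discounted occupancy of $\pi_D$ can be simulated from our transition data. In the normalization of Zhan et al. (2022), accuracy $(1-\gamma)/150$ therefore requires $2^{\Omega(1/(1-\gamma))}$ samples.

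### A.2 Scope of Definition 1

The lower bounds do not cover three kinds of assumption.

- **Conditions that range over all candidates or all policies.** Completeness is an example. A candidate or policy may treat the copies differently, so Lemma 1 does not apply.
- **Functions of two states.** A model class is an example, since it specifies which named state follows which.
- **Functions that break symmetry.** An example is the value function of a reward drawn independently at each state. We do not know whether realizability of such functions can help in games.

Our upper bounds are statistical, and we make no claim of computational efficiency. A factor $\log(CH)$ also remains between the exponents in Theorems 1 and 4.

## B Proofs of Lemmas for Theorems 1 and 2

### B.1 Proof of Lemma 2

Let $\theta_t=(1-2\eta)^{T+1-t}$. We show by backward induction that every state with position $(p,b)$ in stage $t$ has value
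$$\tfrac12+\big(b-\tfrac12\big)\theta_t .$$
The final layer satisfies this formula with $t=T+1$.

A noise layer multiplies the coefficient of $b-\frac12$ by $1-2\eta$. At a waiting layer, redrawing yields at most $-1+1=0$, so waiting is optimal.

In a gate, $b=1$ gives $b_0=b_1$, and Max can make both bits $1$. If $b=0$, the bits differ after either action, and Min can select a $0$. This completes the induction.

At the opening, the action $a=b$ thus loses $\theta_1\ge1-2\eta T=1/2$. When Min follows $\pi^*$, any policy of Max earns at most $\mathbb E[Q^*_1(s_1,a_1)]$. Hence $\mathrm{Gap}(\hat\pi)\ge x/2$. ∎

### B.2 Proof of Lemma 3

Under a uniform action, each type of layer maps the uniform law on its states to the uniform law on the next layer. A layer has at most $2k$ positions, so $d^D_h\ge1/(4k|\Omega|)$.

Fix a copy $\omega$ and any joint policy. The play starts in $\omega$ with probability $1/|\Omega|$. It enters $\omega$ from another copy with probability at most $\eta/|\Omega|$ at each noise layer, and at most $1/|\Omega|$ at each waiting layer. Therefore
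$$d^\pi_h((z,\omega),a)\le\frac{1+\eta T+TL}{|\Omega|}\le\frac{2(1+TL)}{|\Omega|}.$$
Dividing by the lower bound on $d^D_h$ proves the lemma. ∎

### B.3 Proof of Lemma 4

Suppose that $q_{t+1}\le1/2$, and condition on $m_{t+1}(\varnothing)$. Each leaf of stage $t$ differs from this bit independently, with a probability $x$ equal to $\lambda q_{t+1}$ or $\lambda(1-q_{t+1})$. In both cases $\lambda q_{t+1}\le x\le1/2$.

Since $k$ is even, $m_t(\varnothing)=1$ exactly when an odd number of leaves differ. This has probability $\frac12(1-(1-2x)^k)$. Using $1-e^{-v}\ge\min(v/2,1/2)$ for $v\ge0$, and $\lambda\ge\eta$, we get
$$\tfrac12\ \ge\ q_t\ \ge\ \tfrac12\big(1-e^{-2\lambda kq_{t+1}}\big)\ \ge\ \min\{Rq_{t+1},\tfrac14\}.$$
Starting from $q_{T+1}=R^{-T}/4$, induction gives $q_t\ge R^{-(t-1)}/4$. ∎

## C Proof of Theorem 3

Replace each of Min's moves in $M_0$ by a fair coin, and let the agent's action at that layer have no effect. Use the same masks and namings. We check the ingredients of Proposition 1.

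**Realizability.** Permutations of $\Omega$ are still symmetries, so Lemma 1 holds unchanged.

**Values.** We claim that the optimal robust value at position $(p,b)$ in stage $t$ is $b\,\theta_t$, and argue by backward induction.

At a noise layer, nature can give the flip any probability in $[0,2\eta]$, since $1\le2(1-\eta)$. It chooses $2\eta$ when $b=1$ and $0$ when $b=0$. Redrawing again yields at most $0$.

At a former Min layer, nature may put all the mass on either of the two successors, so it can act as Min. At the chance step of a gate, both successors have the same value. This proves the claim.

A wrong opening move therefore loses $\theta_1\ge1/2$ against these choices of nature, and Lemma 2 holds.

**Coverage.** The data distribution is still uniform. Nature can at most double each probability of entering a given copy. The numerator in Appendix B.2 becomes $1+2\eta T+2TL\le2(1+TL)$, so Lemma 3 holds for all policies and kernels.

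**Data.** Take the data of the game and replace each of Min's recorded actions by a fresh coin. The result has the law of the robust MDP's data, in the same world and under the same naming. This operation cannot increase total variation distance, so Lemma 6 holds.

Proposition 1 and the parameter choices of Section 5.3 now apply unchanged. ∎

## D Proofs of the Upper Bounds

Both learners minimize weighted Bellman residuals, as in Xie and Jiang (2020). Their tests are built from pairs of candidates, as in Xie and Jiang (2021). Weights that restart from the data distribution also appear in Ozdaglar et al. (2023) and Uehara et al. (2023).

Unmarked expectations are under $\pi_D$. We first discard every candidate with $\|f\|_\infty>H$. The residual
$$e^f_h=f_h(s_h,a_h)-r_h-V^f_{h+1}(s_{h+1})$$
then satisfies $|e^f_h|\le3H$. For $f=Q^*$, it has mean zero given the history up to $(s_h,a_h)$.

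Each learner selects some $\hat f$ and outputs $\hat\pi=\pi_{\hat f}$ on Max's layers. Telescoping $V^*$ gives
$$\mathbb E[V_1^*(s_1)]-J(\hat\pi,\nu)=\sum_h\mathbb E^{\hat\pi,\nu}\big[V^*_h(s_h)-Q^*_h(s_h,a_h)\big].$$
The terms on Min's layers are nonpositive, so
$$\mathrm{Gap}(\hat\pi)\le\max_\nu\sum_{h\text{ of Max}}\mathbb E^{\hat\pi,\nu}\big[V^*_h(s_h)-Q^*_h(s_h,a_h)\big].\tag{1}$$

### D.1 Proof of Theorem 4

**The learner.** Keep only the pairs $(f,w)\in\mathcal F$ for which $w_h(s,a)\in[1,CH]$ when $a=\pi_f(s)$, and $w_h(s,a)=0$ otherwise. The true pair is kept.

Fix a phase $I=\{h_0,\dots,h_1\}$. Let $\sigma=1$ if it belongs to Max and $\sigma=-1$ otherwise. For candidates $f,g$ and $h_0\le h\le h_1+1$, define
$$u^{f,g}_h=\big(\sigma(V^f_h-V^g_h)(s_h)\big)_+,\qquad \chi^{f,g}_h=\mathbf 1\{\sigma(V^f_h-V^g_h)(s_h)\ge0\}.$$
Write $w_h$ for $w_h(s_h,a_h)$. The *tests* of a pair $(f,w)$ are
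$$\mathbb E\big[w'_h\,\chi^{f',g}_h\,e^f_h\big]\qquad\text{and}\qquad \mathbb E\big[(w_h-1)u^{f,g}_h\big]-\mathbf 1\{h>h_0\}\,\mathbb E\big[w_{h-1}u^{f,g}_h\big],\tag{2}$$
over all phases $I$, all $h\in I$, all kept pairs $(f',w')$, and all first components $g$ of kept pairs. The learner selects the pair $(\hat f,\hat w)$ that minimizes the largest absolute value of its empirical tests.

**Concentration.** All tests of the true pair vanish. For the first kind, this is the Bellman equation. For the second kind, the definition of $w^*$ gives, for any function $v$,
$$\mathbb E[w^*_hv(s_h)]=\sum_{j=h_0}^h\mathbb E_{d^{(j)}_h}[v]=\mathbb E[v(s_h)]+\mathbf 1\{h>h_0\}\,\mathbb E[w^*_{h-1}v(s_h)].$$

The tests involve at most $3H|\mathcal F|^3$ expectations. Each is the mean of a function of one transition that is bounded by $3CH^2$, and each test uses at most two of them. By Hoeffding's inequality and the choice of $(\hat f,\hat w)$, with probability at least $1-\delta$ every test of the selected pair has absolute value at most
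$$\zeta=12\,CH^2\sqrt{\frac{2\log(6H|\mathcal F|^3/\delta)}n}.$$

**Bounding the error within a phase.** Let $(f,w,g)$ be either $(\hat f,\hat w,Q^*)$ or $(Q^*,w^*,\hat f)$, and drop the superscripts on $u$ and $\chi$.

For $a=\pi_f(s)$, we have $\sigma(V^f_h-V^g_h)(s)\le\sigma(f_h-g_h)(s,a)$. Since $w$ is supported on these actions,
$$w_hu_h\le w_h\chi_h\,\sigma\,(e^f_h-e^g_h)+w_hu_{h+1}.$$
One of the two residuals belongs to $Q^*$, and the other is controlled by (2). Hence
$$\mathbb E[w_hu_h]\le\zeta+\mathbb E[w_hu_{h+1}].$$
The second kind of test gives
$$\mathbb E[u_h]\le\zeta+\mathbb E[w_hu_h]-\mathbf 1\{h>h_0\}\,\mathbb E[w_{h-1}u_h].$$
Combine these two inequalities and sum over $h\in I$. The sum telescopes to
$$\sum_{h\in I}\mathbb E[u_h]\le2H\zeta+CH\,\mathbb E[u_{h_1+1}].$$

Let $D_h=\mathbb E|V^{\hat f}_h(s_h)-V^*_h(s_h)|$. Adding the bounds for the two choices of $(f,w,g)$ yields
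$$\sum_{h\in I}D_h\le4H\zeta+CH\,D_{h_1+1}.$$
Since $D_{H+1}=0$, the sum over the $m$-th phase from the end is at most $4H\zeta\,m(CH)^{m-1}$. Using $K\le H$,
$$\sum_hD_h\le4H^3\zeta\,(CH)^{K-1}.$$

**Bounding the gap.** On a layer of Max, when $a_h=\hat\pi(s_h)$,
$$V^*_h(s_h)-Q^*_h(s_h,a_h)=e^{\hat f}_h-e^{Q^*}_h+(V^{\hat f}_{h+1}-V^*_{h+1})(s_{h+1})-(V^{\hat f}_h-V^*_h)(s_h).$$
The left side is nonnegative, and $\hat w_h\ge1$ at such actions. So by Assumption 1, the $h$-th term of (1) is at most
$$C\,\mathbb E\big[\hat w_h\,(V^*_h(s_h)-Q^*_h(s_h,a_h))\big]\le C\big[\zeta+CH(D_h+D_{h+1})\big].$$
Here we used the test with $(f',w')=(\hat f,\hat w)$ and $g=\hat f$, for which $\chi=1$. Summing over $h$,
$$\mathrm{Gap}(\hat\pi)\le9\,CH^3(CH)^K\zeta,$$
which implies the stated bound. ∎

### D.2 Proof of Theorem 5

**The learner.** For $f,g\in\mathcal F$, let $\pi^{f,g}$ follow $\pi_f$ on Max's layers and $\pi_g$ on Min's. On every layer,
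$$(V^f_h-V^g_h)(s)\le(f_h-g_h)\big(s,\pi^{f,g}(s)\big).\tag{3}$$
For $h\le j\le H$, define the weights
$$w^{f,g}_{h,j}=\mathbf 1\{f_h(s_h,a_h)>g_h(s_h,a_h)\}\prod_{i=h+1}^{j}\frac{\mathbf 1\{a_i=\pi^{f,g}(s_i)\}}{\pi_D(a_i\mid s_i)} .$$
With $\widehat{\mathbb E}$ denoting the sample mean, the learner selects
$$\hat f\in\arg\min_{f'\in\mathcal F}\ \max_{f,g\in\mathcal F}\ \max_{h\le j<h+\ell}\ \big|\widehat{\mathbb E}\big[w^{f,g}_{h,j}\,e^{f'}_j\big]\big| .$$
For $\ell=1$, each of these means involves a single transition.

**Concentration.** There are at most $H^2|\mathcal F|^3$ means, each of a variable bounded by $3HB^{\ell-1}$. Their expectations vanish for $f'=Q^*$. So with probability at least $1-\delta$, the corresponding expectations for $f'=\hat f$ all have absolute value at most
$$\zeta=6HB^{\ell-1}\sqrt{\frac{2\log(2H^2|\mathcal F|^3/\delta)}n}.$$

**Bounding the error over a window.** Let $(f,g)$ be $(\hat f,Q^*)$ or $(Q^*,\hat f)$, and drop the superscripts on $w$. Put $\Delta_j=(f_j-g_j)(s_j,a_j)$ and $D_j=\mathbb E[(\Delta_j)_+]$, with all terms beyond layer $H$ read as zero.

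For $h\le j<h+\ell$, inequality (3) gives
$$\mathbb E[w_{h,j}\Delta_j]=\mathbb E\big[w_{h,j}(e^f_j-e^g_j)\big]+\mathbb E\big[w_{h,j}(V^f_{j+1}-V^g_{j+1})(s_{j+1})\big]\le\zeta+\mathbb E[w_{h,j+1}\Delta_{j+1}].$$

Consider the policy that follows $\pi_D$ through layer $h$ and $\pi^{f,g}$ afterward. Its occupancy at layer $h+\ell$ is at most $\kappa\,d^D_{h+\ell}$, where $\kappa=\min(C,B^\ell)$. Therefore $\mathbb E[w_{h,h+\ell}\Delta_{h+\ell}]\le\kappa D_{h+\ell}$.

Since $D_h=\mathbb E[w_{h,h}\Delta_h]$, we obtain $D_h\le\ell\zeta+\kappa D_{h+\ell}$. Iterating over at most $\lceil H/\ell\rceil$ windows gives
$$D_h\le2H\kappa^{H/\ell}\zeta .$$

**Bounding the gap.** On Max's layers,
$$V^*_h(s)-Q^*_h(s,\hat\pi(s))\le(Q^*_h-\hat f_h)_+(s,\pi^*(s))+(\hat f_h-Q^*_h)_+(s,\hat\pi(s)).$$
Substitute this into (1) and apply Assumption 1 to each term. The result is $\mathrm{Gap}(\hat\pi)\le4CH^2\kappa^{H/\ell}\zeta$, which is the stated bound. ∎
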